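\documentclass[12pt]{amsart}

\usepackage{amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\DD}{{\mathbb D}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Dom}{{\rm Dom}}
\newcommand{\Spec}{{\rm Spec}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\ess}{\mathrm{ess}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Quadratic Projection Methods without a Core]
{Quadratic Projection Methods without an Operator Core}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
We determine the limits of the quadratic projection method, in discs over gaps of the essential spectrum, when the trial spaces fill a proper closed subspace of the operator domain. The non-real limits are the critical points of a Weyl function, and they are stable under errors in the matrices. For the Dirichlet Laplacian on a non-convex polygon, with trial spaces filling $H^2\cap H^1_0$, the ground state is missed and the mean distance of the limits from the real axis grows logarithmically. Nevertheless, for a semibounded operator with compact resolvent and a form core of codimension one, such as in the L-shaped membrane, the limits determine every eigenvalue through an explicit extremal problem. This fails in codimension two.
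\end{abstract}

\maketitle

\section{Introduction}

\subsection{The quadratic method and its trial spaces}
Consider a self-adjoint operator $A$ on a separable, infinite dimensional Hilbert space $\cH$, and a finite dimensional subspace $\cL\subset\Dom(A)$. The quadratic projection method of Davies \cite{da}, Shargorodsky \cite{sh1}, and Levitin and Shargorodsky \cite{ls} consists in solving the problem

\medskip
\ \hspace{.3in}(Q)\hspace{.3in}
\begin{minipage}[c]{3.8in}
find $\zeta\in\C$ for which some $0\ne u\in\cL$ satisfies\newline
$\langle (A-\zeta)u,(A-\overline\zeta)v\rangle=0$ for all $v\in\cL$.
\end{minipage}
\medskip

\noindent Every solution gives the enclosure
\begin{equation}\label{encl}
\dist[\Re\zeta,\Spec(A)]\le|\Im\zeta|,
\end{equation}
so the method does not pollute. Boulton \cite{bo2} proved that it converges to isolated eigenvalues. Boulton and Strauss \cite{bs1} showed that both properties survive errors in the matrices of (Q). They also relaxed the requirement $\cL\subset\Dom(A^2)$ in the convergence theorem to $\cL\subset\Dom(A)$, so that $C^1$ finite elements can be used for second order operators.

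Their hypothesis, condition (H) of \cite{bs1}, implies that the trial spaces approximate the relevant eigenspace in the graph norm. The later convergence results in \cite{bs2,st,bh} also rest on approximation of this kind. The Galerkin method for a semibounded operator needs less, namely approximation in the form norm.

The difference already matters for the Dirichlet Laplacian on a non-convex polygon. Every piecewise polynomial in $\Dom(A)$ belongs to $H^2$, whereas $H^2\cap H^1_0$ is a proper closed subspace of $\Dom(A)$, see \cite{gr}. Thus no sequence of conforming polynomial finite element spaces is dense in the graph norm, although (Q) and \eqref{encl} remain valid. What does the method converge to in such a situation? Can the eigenvalues that it misses still be read from its output?

\subsection{Limits in the absence of a core}
In place of (H) we assume that the finite dimensional trial spaces $\cL_n$ satisfy

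\medskip
\ \hspace{.3in}(D)\hspace{.3in}
\begin{minipage}[c]{3.8in}
$\cL_n\subset\cD$, where the subspace $\cD\subset\Dom(A)$ is closed in the graph norm, and each $u\in\cD$ is the limit in this norm of a sequence $u_n\in\cL_n$.
\end{minipage}
\medskip

\noindent Every increasing sequence of trial spaces satisfies (D) for exactly one $\cD$. We call $k=\dim[\Dom(A)/\cD]$ the \emph{defect}.

In Section~\ref{sec2} we show that, in any disc whose diameter is a closed real interval free of essential spectrum, the solutions of (Q) converge stably and with multiplicity to a discrete set $\Sigma$. Its real points are the eigenvalues with an eigenvector in $\cD$. Its non-real points are the critical points of a Weyl function of $A\!\upharpoonright\!\cD$. Non-real limits caused by the essential spectrum are known \cite{bo1,bs2,sh2}. The ones found here have a different origin and occur even when the resolvent is compact.

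In Sections~\ref{sec3} and \ref{sec4}, $A$ is bounded below and has compact resolvent. For finite $k$ we prove that the smoothed counting function of $\Sigma$ is twice that of $\Spec(A)$ up to an error $O(k)$, and we obtain a sum rule for the numbers $|\Im\zeta|$. If $k=1$ and $\cD$ is a form core, we show that $\Sigma$ \emph{determines the whole spectrum}. The missing eigenvalues are the monotone limits, as $p\to\infty$, of the real points $x_1<\dots<x_p$ that maximise
\begin{equation}\label{cauchy}
\prod_{i<j}|x_i-x_j|\Big/\prod_{i,j=1}^p|x_i-\zeta_j|,
\end{equation}
where $\zeta_1,\zeta_2,\dots$ are the points of $\Sigma$ in the open upper half-plane $\C_+$. For $k=2$, or without semiboundedness, $\Sigma$ need not determine the spectrum.

In Section~\ref{sec5} we treat a polygon $\Omega$ with $k\ge1$ re-entrant corners. There the first eigenvalue is not in $\Sigma$. The mean of $|\Im\zeta|$ over the points of $\Sigma$ with $|\zeta|\le R$ lies asymptotically between $k|\Omega|^{-1}\log R$ and twice this quantity.

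\subsection{Functions with prescribed critical points}
The recovery result is connected with a classical subject. Heins \cite{he} proved that a finite Blaschke product is determined, up to a M\"obius map, by its critical points, and that these may be prescribed freely. Semmler and Wegert \cite{sw} solved this finite problem by the electrostatic method of Stieltjes, and the extremal problem \eqref{cauchy} is theirs. Infinite critical sets were studied by Kraus and Roth \cite{kr}, Kraus \cite{k} and Ivrii \cite{iv}. From them we take the comparison of conformal metrics, which goes back to Nehari \cite{ne} and Heins.

In general an inner function is not determined by its critical points. When its derivative is in the Nevanlinna class, the missing datum is a singular measure \cite{iv}. We show that, in our setting, semiboundedness removes this ambiguity without any growth condition on the eigenvalues. The form core property then removes the M\"obius ambiguity from the poles.

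\section{Stable Convergence without a Core}
\label{sec2}

Let $\{e_j\}$ be an orthonormal basis of $\cL_n$ and put
\[
[A_0^{(n)}]_{ij}=\langle Ae_i,Ae_j\rangle,\quad
[A_1^{(n)}]_{ij}=\langle Ae_i,e_j\rangle,\quad
[A_2^{(n)}]_{ij}=\langle e_i,e_j\rangle .
\]
As in \cite{bs1}, we allow these matrices to be replaced by arbitrary nearby matrices $\tilde A_l$, and consider
\[
(\tilde{\rm Q})\qquad \det[\tilde A_0-2\zeta\tilde A_1+\zeta^2\tilde A_2]=0 .
\]
The choice $\tilde A_l=A_l^{(n)}$ gives (Q). Solutions are counted according to their order as zeros of the determinant.

If $\Spec(A)=\R$ there are no gaps to consider. So, after a real shift, we assume $0\notin\Spec(A)$ and write $T=A^{-1}$. The space $A\cD$ is closed and $\cN=(A\cD)^\perp$ has dimension $k$. Let $\iota:\cN\to\cH$ be the inclusion. For $z\notin\Spec(A)$ define
\[
m(z)=z\,\iota^*(1-zT)^{-1}\iota,\qquad\text{so that}\qquad
m'(z)=\iota^*(1-zT)^{-2}\iota .
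\]
When $\cD$ is dense in $\cH$, $m$ is a Weyl function of the symmetric operator $A\!\upharpoonright\!\cD$ in the sense of \cite{dm}. We shall use only the formula above. For $k<\infty$ let
\[
w(z)=\det m'(z).
\]
Determinants on the zero space equal $1$. The open disc with diameter $(a,b)$ is denoted by $\DD(a,b)$.

\begin{theorem}\label{t1}
Assume (D), and let $[a,b]\cap\Spec_\ess(A)=\varnothing$. Let $\Sigma$ be the set of solutions in $\DD(a,b)$ of (Q) with $\cL=\cD$. Then $\Sigma$ has no accumulation point in this disc, and its points carry finite multiplicities, depending only on $A$ and $\cD$, with the following properties.
\begin{itemize}
\item[(a)] Let $O$ be open, $\overline O\subset\DD(a,b)$ and $\partial O\cap\Sigma=\varnothing$. There are $n_0,\varepsilon>0$ such that, if $n>n_0$ and $\|\tilde A_l-A_l^{(n)}\|<\varepsilon$ for $l=0,1,2$, then the number of solutions of $(\tilde{\rm Q})$ in $O$ is the total multiplicity of $\Sigma\cap O$.
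\item[(b)] A point $\lambda\in(a,b)$ has multiplicity $2\dim[\ker(A-\lambda)\cap\cD]$.
\item[(c)] A non-real $\zeta\in\DD(a,b)$ is in $\Sigma$ if, and only if, $\ker m'(\zeta)\ne\{0\}$. If $k<\infty$, every $\zeta\in\DD(a,b)$ has multiplicity
\[
\operatorname{ord}_\zeta w+2\dim\ker(A-\zeta),
\]
where poles have negative order.
\end{itemize}
\end{theorem}

The proof begins with two devices found in \cite{bs2}: passing to the inverse of $A$, and splitting off an operator of finite rank. Let $E$ be the spectral projection of $A$ for $[a,b]$, and let $\cE$ be its finite dimensional range. Write
\begin{gather*}
(1-zT)^2=C(z)+K(z),\\
C(z)=\big(1-zT(1-E)\big)^2,\qquad K(z)=\big((1-zT)^2-1\big)E .
\end{gather*}
The following is a variant of \cite[Lemma~1]{bs2}.

\begin{lemma}\label{l2}
On each compact subset of $\DD(a,b)$ there is $c>0$ such that $|\langle C(z)f,f\rangle|\ge c\|f\|^2$ for all $f\in\cH$.
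\end{lemma}
\begin{proof}
For real $t\notin(a,b)$ let $\alpha=\frac{t-a}{b-a}$ and $\beta=\frac{t-b}{b-a}$. Then $\alpha\beta\ge0$, $t=\alpha b-\beta a$ and $t-z=\alpha(b-z)+\beta(z-a)$. In the disc, $\sigma=\frac{b-z}{z-a}$ has positive real part. Hence
\[
\Re\frac{(t-z)^2}{(z-a)(b-z)}=\alpha^2\Re\sigma+2\alpha\beta+\beta^2\Re\sigma^{-1}\ge c't^2,
\]
with $c'>0$ uniform on compact subsets. After division by $t^2$ the inequality extends to $t=\infty$. Now apply the spectral theorem to $T(1-E)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Let $P_n$ and $P$ be the orthogonal projections onto $A\cL_n$ and $A\cD$. By Lemma~\ref{l2}, the operators
\[
\Gamma_n=(P_nC\!\upharpoonright\! A\cL_n)^{-1}P_n,\qquad
\Gamma=(PC\!\upharpoonright\! A\cD)^{-1}P
\]
are holomorphic in $z$ and locally bounded, uniformly in $n$. Since $P_n\le P$,
\[
\Gamma_nf-P_n\Gamma f=\Gamma_nC(1-P_n)\Gamma f .
\]
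So (D) gives $\Gamma_nf\to\Gamma f$ locally uniformly in $z$, for every $f\in\cH$. Put
\[
d(z)=\det\big(1+K(z)\Gamma(z)\!\upharpoonright\!\cE\big).
\]
For $u,v\in\Dom(A)$ we have
\begin{equation}\label{inv}
\langle(A-z)u,(A-\overline z)v\rangle=\langle(C+K)Au,Av\rangle .
\end{equation}
Thus $z\in\Sigma$ exactly when $1+\Gamma K$ has a kernel, that is, when $d(z)=0$. We define the multiplicity to be the order of this zero.

The operator $W=\iota^*C^{-1}\iota$ is invertible, because $C^{-1}$ also satisfies an inequality as in Lemma~\ref{l2}. Moreover
\[
\Gamma=C^{-1}-C^{-1}\iota W^{-1}\iota^*C^{-1},
\]
since the right side maps into $\ker\iota^*=A\cD$ and gives $P$ when multiplied on the left by $PC$. Let $Y=E\iota W^{-1}\iota^*\!\upharpoonright\!\cE$ and $Z=(1-zT)^2\!\upharpoonright\!\cE$. As $CE=EC=E$,
\begin{equation}\label{d1}
d=\det\big(Y+Z(1-Y)\big).
\end{equation}
Off the spectrum of $A$ we have $m'=W+\iota^*(Z^{-1}-1)E\iota$. Therefore
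\begin{equation}\label{d2}
d=\det Z\,\det\big(1+(Z^{-1}-1)Y\big)=\det Z\,\det(W^{-1}m'),
\end{equation}
where $W^{-1}m'$ is a finite rank perturbation of the identity on $\cN$. This proves (c). Since $m'(x)$ is injective for real $x\notin\Spec(A)$, it also shows that $d\not\equiv0$.

We turn to (a). By \eqref{inv}, the determinant in $(\tilde{\rm Q})$ is a non-zero constant times that of $P_n(C+K)+F_n$ on $A\cL_n$, where $F_n(z)$ is a polynomial and $\|F_n(z)\|\le\varepsilon(1+|z|)^2\|T\|^2$. For small $\varepsilon$, independent of $n$, the operator $P_nC+F_n$ on $A\cL_n$ is invertible near $\overline O$, and
\[
\tilde\Gamma_n:=(P_nC+F_n)^{-1}P_n=\Gamma_n+O(\varepsilon)
\]
there. The solutions of $(\tilde{\rm Q})$ in $O$ are then the zeros of $\det(1+K\tilde\Gamma_n\!\upharpoonright\!\cE)$, with the same orders. This function tends to $d$ uniformly on $\overline O$ as $n\to\infty$ and $\varepsilon\to0$. Rouch\'e's theorem gives (a).

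By (a), the multiplicities do not depend on $[a,b]$. To prove (b) we may therefore suppose that $[a,b]\cap\Spec(A)=\{\lambda\}$, so that $Z=(1-z/\lambda)^2$. Observe that $\cE\cap\ker\iota^*=\cE\cap\cD$. The operator $Y(z)$ vanishes on this space and has range orthogonal to it. On its orthogonal complement in $\cE$, $Y(\lambda)$ is positive definite, because $W(\lambda)$ is. Now (b) follows from \eqref{d1}.
\end{proof}

\section{Distribution of the Limit Points}
\label{sec3}

In this section and the next, $A$ is bounded below and has compact resolvent. After a shift, its eigenvalues are $0<\lambda_1\le\lambda_2\le\dots$. Theorem~\ref{t1} applies in every disc $\DD(a,b)$, so $\Sigma$ is a discrete subset of $\C$, symmetric about $\R$. Sums over $\Sigma$ include multiplicities.

Let $1\le k<\infty$. Denote by $\mu_1<\mu_2<\dots$ the poles of $m$. These are the eigenvalues whose eigenspace is not contained in $\cD$. Put
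\[
N_*(R)=\#\{j:\mu_j\le R\},\qquad h(x)=\log\frac{w(x)}{w(-x)}\quad(x>0).
\]

\begin{theorem}\label{t3}
Let $A>0$ have compact resolvent and let $1\le k<\infty$. Let $\psi$ be smooth on $[0,\infty)$, constant near $0$ and supported in $[0,2)$. There is a constant $c_\psi$, depending only on $\psi$, such that for all $R>0$
\begin{gather}
\Big|\sum_{\zeta\in\Sigma}\psi(|\zeta|/R)-2\sum_j\psi(\lambda_j/R)\Big|\le c_\psi k,\label{count}\\
\Big|\pi\sum_{\zeta\in\Sigma}|\Im\zeta|\,\psi(|\zeta|/R)-\int_0^\infty h(x)\psi(x/R)\,dx\Big|\le c_\psi kR.\label{sum}
\end{gather}
Furthermore $h\ge0$, and
\begin{equation}\label{up}
\int_0^Rh(x)\,dx\le kR\,\big[\log\big(1+N_*(2R)\big)+11\big].
\end{equation}
\end{theorem}

Semiboundedness enters through the following estimate, which is uniform in the scale $R$. Below $z=x+iy$ and
\[
V_R(z)=\log|w(Rz)|-\log w(-R).
\]

\begin{lemma}\label{l4}
There is an absolute constant $c_0$ such that
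\[
\int_{|z|<2}|V_R|\,dx\,dy\le c_0k\qquad\text{for all }R>0 .
\]
Also $|V_R(-x)|\le2k|\log x|$ for $x>0$, and $V_R(-x)\ge0$ for $0<x\le1$.
\end{lemma}
\begin{proof}
Let $t_j=\mu_j/R>0$. By the spectral theorem there are matrices $B_j\ge0$ with $\sum B_j=1$ such that
\begin{equation}\label{phi}
\Phi(z):=m'(-R)^{-1/2}m'(Rz)m'(-R)^{-1/2}=\sum_j\Big(\frac{t_j+1}{t_j-z}\Big)^2B_j .
\end{equation}
We have $V_R=\log|\det\Phi|$. The claims about $V_R(-x)$ hold because $\frac{t_j+1}{t_j+x}$ lies between $1$ and $1/x$.

The Schwarz inequality gives $\|\sum\alpha_jB_j\|\le\sup|\alpha_j|$. As $\frac{t+1}{t-z}=1+\frac{z+1}{t-z}$, it follows that
\begin{equation}\label{maj}
V_R(z)\le kU(z),\qquad U(z):=2\log\big(1+|z+1|/|y|\big).
\end{equation}
At $z_0=-1+i/4$ we get in the same way $\|\Phi(z_0)-1\|\le9/16$, so $V_R(z_0)\ge k\log(7/16)$.

The function $V_R$ is subharmonic in $\C_+$. Transferring the area sub-mean value inequality from the unit disc, we obtain $V_R(z_0)\le\int_{\C_+}V_R\,d\omega$, where $d\omega=(4\pi)^{-1}|z-\overline{z_0}|^{-4}dx\,dy$. Hence
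\[
\int_{\C_+}|V_R|\,d\omega\le2k\int_{\C_+}U\,d\omega+k\log(16/7).
\]
The last integral is finite, the density of $\omega$ is bounded below on the half-disc of radius $2$, and $V_R(\overline z)=V_R(z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
By Theorem~\ref{t1}(c),
\[
\Delta V_R=2\pi\Big(\sum_{\zeta\in\Sigma}\delta_{\zeta/R}-2\sum_j\delta_{\lambda_j/R}\Big).
\]
Pairing this with $\phi(z)=\psi(|z|)$ and using Lemma~\ref{l4} gives \eqref{count}.

Next, Green's formula
\[
\int_{\C_+}y\phi\,\Delta V=\int_{\C_+}V\Delta(y\phi)\,dx\,dy+\int_\R V\phi\,dx
\]
holds for $V$ harmonic in $|z|<2$. It holds for $V=\log|z-\zeta|$ with $\zeta\notin\R$, and so by continuity with $\zeta\in\R$. Therefore it holds for $V_R$, and
\[
\frac\pi R\sum_{\zeta\in\Sigma}|\Im\zeta|\,\psi(|\zeta|/R)
=\int_0^\infty\big[V_R(x)+V_R(-x)\big]\psi(x)\,dx+O_\psi(k).
\]
Since $V_R(x)=h(Rx)+V_R(-x)$, Lemma~\ref{l4} yields \eqref{sum}.

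For $x>0$ we have $m'(x)\ge m'(-x)$, so $h\ge0$. Let $N=N_*(2R)$ and
\[
f(x)=\sum_{t_j\le2}\frac{\operatorname{tr}B_j}{k\,(t_j-x)^2}.
\]
For $0<x<1$, \eqref{phi} and the inequality of the means give
\[
h(Rx)\le V_R(x)\le k\log\big(k^{-1}\operatorname{tr}\Phi(x)\big)\le k\log\big(9+9f(x)\big).
\]
If $N=0$ this proves \eqref{up}. Otherwise, remove from $\R$ the intervals of radius $\delta$ about the $N$ poles of $f$. The integral of $f$ over the remaining set is at most $2/\delta$. With $\delta=e^{-s/2}/N$, the set where $f>Ne^s$ has measure at most $2N\delta+2/(\delta Ne^s)=4e^{-s/2}$. Thus $\int\log^+(f/N)\,dx\le8$. As $\log(1+f)\le\log(1+N)+\log^+(f/N)$ and $8+\log9<11$, we obtain \eqref{up}.
\end{proof}

The leading constant in \eqref{up} cannot be reduced. Take $A=\operatorname{diag}(1,2,\dots)$ and let $\cN$ be spanned by $(j^{-3/4})_{j\ge1}$. Then $m'(x)$ is a multiple of $\sum j^{1/2}(j-x)^{-2}$, which gives $h(x)\ge\log x-O(1)$.

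\section{Recovery of the Lost Eigenvalues}
\label{sec4}

For $\zeta_1,\dots,\zeta_p\in\C_+$, let $X(\zeta_1,\dots,\zeta_p)$ be the point $x_1<\dots<x_p$ at which \eqref{cauchy} is largest. Its existence and uniqueness are part of Lemma~\ref{l7}. We extend $X$ to tuples in $\C_+\cup\R$ by keeping the real entries, applying $X$ to the others, and arranging the $p$ resulting numbers in non-decreasing order. The $i$th of them is denoted by $X_i$.

By the \emph{upper half} of $\Sigma$ we mean its points in $\C_+$ with their multiplicities, together with its real points with half of theirs. The same term applies to the solutions of (Q). Real solutions have even order, since the determinant is non-negative on $\R$.

\begin{theorem}\label{t5}
Let $A>0$ have compact resolvent. Assume (D), where $\cD$ has defect one and is dense in $\Dom(A^{1/2})$.
\begin{itemize}
\item[(a)] $\Sigma$ has infinitely many non-real points.
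\item[(b)] Let $\zeta_1,\zeta_2,\dots$ be any enumeration of the upper half of $\Sigma$. For each $i$, the sequence $X_i(\zeta_1,\dots,\zeta_p)$, $p\ge i$, is non-increasing and converges to $\lambda_i$.
\item[(c)] Let $\boldsymbol\zeta^{n,R}$ be the upper half of the solutions in $|z|<R$ of (Q) with $\cL=\cL_n$. Then, with $R$ avoiding the moduli of the points of $\Sigma$,
\[
\lim_{R\to\infty}\lim_{n\to\infty}X_i(\boldsymbol\zeta^{n,R})=\lambda_i .
\]
\end{itemize}
\end{theorem}

Under these hypotheses the Galerkin method converges. The theorem describes the information retained by the solutions of (Q), and we claim no rate of convergence. Its proof follows three lemmas.

Let $\cN$ be spanned by a unit vector $g_0$, and let $\rho_j>0$ be the squared norm of its component in $\ker(A-\mu_j)$. Then
\begin{equation}\label{m}
m(z)=\sum_j\rho_j\frac{\mu_jz}{\mu_j-z},\qquad\sum_j\rho_j=1 .
\end{equation}
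A vector of $\Dom(A^{1/2})$ is orthogonal to $\cD$ in the form inner product exactly when it lies in $\cN$. So the density hypothesis is equivalent to $\sum\rho_j\mu_j=\infty$, that is, to
\begin{equation}\label{core}
m(x)\to-\infty\qquad\text{as }x\to-\infty .
\end{equation}
In particular $m$ has infinitely many poles.

Let $\cP$ be the class of functions
\[
f(z)=z+\sum_{i=1}^p\frac{a_i}{x_i-z},\qquad p\ge0,\quad a_i>0,\quad x_1<\dots<x_p .
\]
The derivative of such an $f$ has $p$ zeros in $\C_+$ and none on $\R$. For $f\in\cP\cup\{m\}$ define
\[
\tau_f(z)=\frac{y\,|f'(z)|}{\Im f(z)}\quad(z\in\C_+),\qquad
q_f=\frac{f'''}{2f'}-\frac34\Big(\frac{f''}{f'}\Big)^2 .
\]
Both are unchanged when $f$ is followed by a M\"obius automorphism of $\C_+$. The function $q_f$, which is half the Schwarzian derivative, is real analytic on $\R$. The Schwarz--Pick lemma gives $\tau_f\le1$, and direct calculation gives
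\begin{equation}\label{liou}
\Delta\log\tau_f=(\tau_f^2-1)/y^2\qquad\text{where }f'\ne0 .
\end{equation}
Taylor expansion of $f$, or of $-1/f$ near a pole, shows that locally uniformly in $x\in\R$
\begin{equation}\label{tay}
\tau_f(x+iy)=1-\tfrac23q_f(x)y^2+o(y^2),\qquad y\downarrow0 .
\end{equation}
Hence $q_f\ge0$ on $\R$. Finally, let $\eta_f$ be the real analytic square root of $1/f'$ on $\R$ which is positive near $-\infty$. Its zeros are the poles of $f$, and both $\eta_f$ and $f\eta_f$ solve
\[
\eta''+q_f\eta=0 .
\]

The first inequality in the next lemma is Nehari's extension of the Schwarz lemma \cite{ne}.

\begin{lemma}\label{l6}
Let $f\in\cP$ and $g\in\cP\cup\{m\}$, and suppose that $g'/f'$ is holomorphic in $\C_+$. Then $\tau_g\le\tau_f$ in $\C_+$ and $q_f\le q_g$ on $\R$. The $i$th pole of $f$ is not smaller than the $i$th pole of $g$. To the left of the poles of $g$ we have $\eta_g'/\eta_g\le\eta_f'/\eta_f$.
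\end{lemma}
\begin{proof}
By \eqref{liou}, $\log^+(\tau_g/\tau_f)$ is subharmonic in $\C_+$. It tends to $0$ at every point of $\R\cup\{\infty\}$, because $\tau_f\to1$ there and $\tau_g\le1$. So it vanishes identically, and \eqref{tay} gives $q_f\le q_g$.

Let $v=\eta_f'\eta_g-\eta_f\eta_g'$. To the left of the poles of both functions,
\[
v'=(q_g-q_f)\eta_f\eta_g\ge0 .
\]
There $g'$ is non-decreasing, so $\eta_g'\le0$ and $v\ge\eta_f'\eta_g$. As $x\to-\infty$ we have $\eta_f'=O(|x|^{-3})$, while $g'(x)\ge cx^{-2}$ gives $\eta_g=O(|x|)$. Hence $v\ge0$ on this half-line. This is the inequality for the logarithmic derivatives there. Sturm's comparison theorem, started at any point of the half-line, then orders the poles as claimed.
\end{proof}

For points of $\C_+$, existence and uniqueness in the following lemma are due to Heins \cite{he} and Semmler and Wegert \cite{sw}. We also need continuity up to the real axis.

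\begin{lemma}\label{l7}
The map $X$ is well defined and continuous on $(\C_+\cup\R)^p$. Its value is the only real tuple $x_1\le\dots\le x_p$ for which
\begin{equation}\label{wr}
\prod_{j=1}^p\frac{(z-\zeta_j)(z-\overline{\zeta_j})}{(z-x_j)^2}=f'(z)\qquad\text{for some }f\in\cP .
\end{equation}
\end{lemma}
\begin{proof}
Suppose first that all $\zeta_j\in\C_+$. The function \eqref{cauchy} is at most a constant times $\prod(1+x_i^2)^{-1/2}$, so it attains a positive maximum. At any maximum point,
\begin{equation}\label{bethe}
\sum_{j\ne i}\frac1{x_i-x_j}=\sum_{j=1}^p\Re\frac1{x_i-\zeta_j},\qquad i=1,\dots,p .
\end{equation}
These equations say that the product in \eqref{wr} has no residues. So it equals $1+\sum a_i(z-x_i)^{-2}$ with $a_i>0$, and \eqref{wr} holds. A real entry $\zeta_j$ is cancelled by an equal $x_j$, so \eqref{wr} is solvable in all cases.

If $f,g\in\cP$ arise from two solutions of \eqref{wr}, then $f'$ and $g'$ have the same zeros in $\C_+$. By Lemma~\ref{l6} they have the same poles. Hence $f'=g'$ and the two tuples coincide.

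For continuity, take a convergent sequence of tuples $(\zeta_j)$. Passing to a subsequence and cancelling real entries, we may assume that all terms of the sequence have entries in $\C_+$. We may also assume that $s$ of the $x_i$ tend to $\pm\infty$ while the others converge. Multiply \eqref{bethe} by $x_i$ and sum over the $s$ escaping indices. In the limit,
\[
\tfrac12s(s-1)+s(p-s)=sp,
\]
so $s=0$. The sum $\sum a_i$ is the coefficient of $z^{-2}$ in the expansion of \eqref{wr} at infinity, so it stays bounded. Along a further subsequence the $a_i$ converge to non-negative limits, and \eqref{wr} holds for the limiting tuples. Uniqueness now gives continuity.
\end{proof}

List the zeros of $m'$ in $\C_+$, with multiplicity and in any order. Let $f_p\in\cP$ be the function whose critical points in $\C_+$ are the first $p$ of them. The next lemma is the main step. In the language of \cite{k,iv}, its proof shows that $m$ corresponds to a maximal Blaschke product.

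\begin{lemma}\label{l8}
The function $m'$ has infinitely many zeros in $\C_+$, and $q_{f_p}\to q_m$ locally uniformly on $\R$.
\end{lemma}
\begin{proof}
Should the list of zeros be finite, let the sequence $f_p$ be constant once the list is exhausted. By Lemma~\ref{l6}, the functions $u_p=\log(\tau_{f_p}/\tau_m)$ are non-negative and decrease to a limit $u$. On any relatively compact open subset of $\C_+$, $u_p$ is smooth for large $p$, and then $\Delta u_p\ge0$ by \eqref{liou}. Thus $u$ is subharmonic in $\C_+$, and
\[
0\le u\le-\log\tau_m .
\]
By \eqref{tay}, $u$ tends to $0$ at each real point. Extended by zero, it is subharmonic in $\C$.

With the notation of \eqref{phi} and \eqref{maj}, formula \eqref{m} gives
\[
\frac{\Im m(Rz)}{Ry}=m'(-R)\sum_j\Big|\frac{t_j+1}{t_j-z}\Big|^2B_j\le m'(-R)\,e^{U(z)} .
\]
Therefore $u(Rz)\le U(z)-V_R(z)$ in $\C_+$. By Lemma~\ref{l4}, the integral of $u(Rz)$ over $|z|<2$ is bounded independently of $R$. The sub-mean value inequality on discs of radius $1$ then bounds $u(Rz)$ for $|z|<1$, again independently of $R$. So $u$ is bounded and subharmonic in $\C$, hence constant, hence zero. This means that
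\begin{equation}\label{max}
\tau_{f_p}\to\tau_m\qquad\text{in }\C_+ .
\end{equation}

Fix $x_0\in\R$. Follow $f_p$ by an automorphism of $\C_+$ to obtain $\hat f_p$ with $\hat f_p(x_0)=\hat f_p''(x_0)=0$ and $\hat f_p'(x_0)=1$. The poles of $\hat f_p$ are the zeros of the solution of $\eta''+q_{f_p}\eta=0$ with $\eta(x_0)=1$, $\eta'(x_0)=0$. Since $0\le q_{f_p}\le q_m$, they lie at distance at least $\delta>0$ from $x_0$, with $\delta$ independent of $p$. By partial fractions, $\hat f_p$ is a convex combination of the functions
\[
\frac{z-x_0}{1-s(z-x_0)},\qquad -1/\delta\le s\le1/\delta .
\]
A subsequence therefore converges in $|z-x_0|<\delta$ to some $\hat f$ with $\hat f'(x_0)=1$. This limit is real on the diameter and has positive imaginary part in the upper half-disc. By \eqref{max}, $\tau_{\hat f}=\tau_m$ there, so \eqref{tay} gives $q_{\hat f}(x_0)=q_m(x_0)$. Thus the non-decreasing sequence $q_{f_p}(x_0)$ converges to $q_m(x_0)$. By Dini's theorem the convergence is locally uniform.

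If the list of zeros were finite, we would have $q_m=q_{f_p}$ for some $p$. This contradicts Sturm's separation theorem, as $\eta_m$ has infinitely many zeros and $\eta_{f_p}$ has finitely many.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t5}]
By Theorem~\ref{t1}(c), the points of $\Sigma$ in $\C_+$ are the zeros of $m'$, with their orders. So (a) is contained in Lemma~\ref{l8}.

Let $\eta_p=\eta_{f_p}/\eta_{f_p}(0)$, and note that $m(0)=0$ and $m'(0)=\eta_m(0)=1$. By Lemma~\ref{l6}, $\eta_p>0$ on $(-\infty,\mu_1)$, and $\eta_p'(0)$ decreases to a limit $\eta_m'(0)+\beta$ with $\beta\ge0$. Lemma~\ref{l8} and continuous dependence for the initial value problem give
\[
\eta_p\to(1+\beta m)\eta_m\qquad\text{locally uniformly on }\R .
\]
The limit is non-negative on $(-\infty,0]$, so \eqref{core} forces $\beta=0$. Since $\eta_m$ changes sign at each $\mu_i$, every neighbourhood of $\mu_i$ contains a pole of $f_p$ for large $p$. Together with Lemma~\ref{l6}, this shows that the $i$th pole of $f_p$ decreases to $\mu_i$.

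Now order the zeros of $m'$ as they appear among the $\zeta_j$. The tuple $X(\zeta_1,\dots,\zeta_p)$ consists of the real $\zeta_j$ with $j\le p$ and the poles of $f_{p'}$, where $p'$ is the number of non-real ones. For each $t\in\R$, the number of its entries less than $t$ is therefore non-decreasing in $p$. By Theorem~\ref{t1}(b), it tends to
\[
\sum_{\lambda<t}\dim[\ker(A-\lambda)\cap\cD]+\#\{j:\mu_j<t\}.
\]
An eigenvector lies in $\cD$ exactly when it is orthogonal to $g_0$, so this number is $\#\{j:\lambda_j<t\}$. This proves (b).

By Theorem~\ref{t1}(a), $\boldsymbol\zeta^{n,R}$, suitably ordered, converges to the upper half of $\Sigma\cap\{|z|<R\}$. So (c) follows from Lemma~\ref{l7} and from (b), applied to an enumeration by increasing modulus.
\end{proof}

\begin{remark}\rm
Semiboundedness cannot be dropped. Let $A=-i\,d/dx$ on $(0,\ell)$ with periodic boundary conditions. The space $\cD=H^1_0(0,\ell)$ has defect one and is dense in $\Dom(|A|^{1/2})$. A solution of (Q) with $\cL=\cD$ requires a non-zero function $(\alpha+\beta x)e^{i\zeta x}$ vanishing at both endpoints. So $\Sigma=\varnothing$ for every $\ell$, while $\Spec(A)=2\pi\ell^{-1}\mathbb Z$.
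\end{remark}

\begin{remark}\rm
In defect two, $\Sigma$ need not determine even $\lambda_1$. Let $m$ satisfy \eqref{m} and \eqref{core}, and let $f\in\cP$. The real meromorphic function $f\circ m$ maps $\C_+$ into itself, and its poles are bounded below. As $x\to-\infty$ it tends to $-\infty$ and is $o(|x|)$. Translate the variable so that the poles are positive. By the Nevanlinna representation, $f\circ m$ then satisfies \eqref{m} and \eqref{core} with new $\mu_j$ and $\rho_j$, up to a positive factor and an additive constant. It is realised by $A=\operatorname{diag}(\mu_j)$ and $g_0=(\sqrt{\rho_j})$, and the corresponding $\Sigma$ is the set of zeros of $(f\circ m)'$.

Take $f,g\in\cP$ with
\[
f'(z)=\frac{z^2+1}{z^2},\qquad g'(z)=\frac{(z^2+1)^2}{(z^2-1/3)^2};
\]
both satisfy \eqref{bethe}. Using a common translation, form the direct sum of the realisations of $f\circ m$ and $f\circ m$, and the direct sum of those of $m$ and $g\circ m$. Each has a form core of defect two. In each case $\Sigma$ is the translate of the set of zeros of $(m')^2(m^2+1)^2$, with their orders. However, before the translation, the lowest eigenvalues are the solutions in $(-\infty,\mu_1)$ of $m=0$ and of $m=-1/\sqrt3$ respectively.
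\end{remark}

\section{Case Study}
\label{sec5}

Let $\Omega\subset\R^2$ be a bounded, connected Lipschitz polygon with exactly $k\ge1$ interior angles $\omega_1,\dots,\omega_k$ greater than $\pi$. Let $A$ be the Dirichlet Laplacian on $\Omega$ and let
\[
\cD=H^2(\Omega)\cap H^1_0(\Omega).
\]
In polar coordinates at the $j$th of these corners put
\[
s_j=\chi(r)r^{\nu_j}\sin\nu_j\theta,\qquad\nu_j=\pi/\omega_j\in(\tfrac12,1),
\]
where $\chi$ is a smooth cut-off with small support, equal to $1$ near $0$. We use the following classical facts \cite[Chapter~2]{gr}. On $\cD$ the graph norm is equivalent to the $H^2$ norm. Every $u\in\Dom(A)$ has a unique decomposition
\begin{equation}\label{dec}
u=u_0+\sum_{j=1}^kc_j(u)s_j,\qquad u_0\in\cD,\qquad|c_j(u)|\le C\|Au\| .
\end{equation}
Thus $\cD$ is a form core of defect $k$. Condition (D) asks for approximation in $H^2$, which is what $C^1$ elements are designed to provide.

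\begin{theorem}\label{t11}
Assume (D) for this $A$ and $\cD$.
\begin{itemize}
\item[(a)] $\lambda_1\notin\Sigma$. Hence some neighbourhood of $\lambda_1$ contains no solution of $(\tilde{\rm Q})$ for all large $n$ and small $\varepsilon$.
\item[(b)] As $R\to\infty$, the number of points of $\Sigma$ in $|z|\le R$ is asymptotic to $|\Omega|R/(2\pi)$. The mean $I(R)$ of $|\Im\zeta|$ over these points satisfies
\[
\frac k{|\Omega|}\le\liminf_{R\to\infty}\frac{I(R)}{\log R}\le\limsup_{R\to\infty}\frac{I(R)}{\log R}\le\frac{2k}{|\Omega|}.
\]
\item[(c)] If $k=1$, every Dirichlet eigenvalue of $\Omega$ is recovered from $\Sigma$ as in Theorem~\ref{t5}.
\end{itemize}
\end{theorem}
\begin{proof}
Let $u>0$ be the ground state. Near a re-entrant corner, the function $\int_0^{\omega_j}u(r,\theta)\sin\nu_j\theta\,d\theta$ is positive and solves Bessel's equation. Since $u\in H^1$, it is a non-zero multiple of $J_{\nu_j}(\sqrt{\lambda_1}\,r)$. Its second derivative is not in $L^2(r\,dr)$ near $0$, so $u\notin H^2$. As $\lambda_1$ is simple, Theorem~\ref{t1} gives (a). Part (c) is a case of Theorem~\ref{t5}.

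For (b) we first bound $h$ from below. Let $g\in\cN$ and $\gamma_j=\langle As_j,g\rangle$. For real $x\notin\Spec(A)$,
\begin{equation}\label{dual}
\langle m'(x)g,g\rangle^{1/2}=\|A(A-x)^{-1}g\|
=\sup_{0\ne u\in\Dom(A)}\frac{|\sum_j\gamma_jc_j(u)|}{\|(A-x)u\|}.
\end{equation}
Let $\kappa\ge1$, and take $u=\chi(r)J_{\nu_j}(\kappa r)\sin\nu_j\theta$ at the $j$th corner. Then $c_j(u)$ is a non-zero constant times $\kappa^{\nu_j}$, and the other coefficients vanish. The function $(A-\kappa^2)u$ contains only terms with derivatives of $\chi$. Since $J_{\nu_j}(t)$ and $J_{\nu_j}'(t)$ are $O(t^{-1/2})$ at infinity, its norm is $O(\kappa^{1/2})$. Thus
\begin{equation}\label{plus}
\langle m'(\kappa^2)g,g\rangle^{1/2}\ge c\max_j|\gamma_j|\kappa^{\nu_j-1/2}.
\end{equation}

Now let $u\in\Dom(A)$ be arbitrary. With the origin at the $j$th corner, put $v(\xi)=\chi(|\xi|)u(\xi/\kappa)$. Then $v\in\Dom(A)$ and $c_j(v)=\kappa^{-\nu_j}c_j(u)$. By scaling,
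\[
\|Av\|\le C\big(\kappa^{-1}\|Au\|+\|\nabla u\|+\kappa\|u\|\big)\le C'\kappa^{-1}\|(A+\kappa^2)u\|,
\]
because $\|(A+\kappa^2)u\|^2=\|Au\|^2+2\kappa^2\|\nabla u\|^2+\kappa^4\|u\|^2$. Applying \eqref{dec} to $v$ and using \eqref{dual}, we get
\begin{equation}\label{minus}
\langle m'(-\kappa^2)g,g\rangle^{1/2}\le C\max_j|\gamma_j|\kappa^{\nu_j-1}.
\end{equation}
By \eqref{plus} and \eqref{minus}, $m'(x)\ge c\sqrt x\,m'(-x)$ for $x\ge1$ outside the spectrum. Taking determinants,
\begin{equation}\label{low}
h(x)\ge\tfrac k2\log x-C .
\end{equation}

Weyl's law states that $\#\{j:\lambda_j\le R\}\sim|\Omega|R/(4\pi)$. In particular $N_*(R)=O(R)$. Apply Theorem~\ref{t3} to functions $0\le\psi\le1$ lying below and above the indicator of $[0,1]$ and equal to it outside $[1-\delta,1+\delta]$. Let $R\to\infty$ and then $\delta\to0$. Estimate \eqref{count} gives the asymptotic number of points. Estimates \eqref{sum}, \eqref{up} and \eqref{low} give
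\[
\big(\tfrac k2-o(1)\big)R\log R\le\pi\sum_{\zeta\in\Sigma,\,|\zeta|\le R}|\Im\zeta|\le\big(k+o(1)\big)R\log R .
\]
Dividing by the number of points proves (b).
\end{proof}

The mean spacing of the eigenvalues is the constant $4\pi/|\Omega|$. So even in the limit of an infinitely fine mesh, the mean length of the enclosures \eqref{encl} up to energy $R$ exceeds this spacing by a factor of order $k\log R$. We do not know whether $I(R)/\log R$ converges.

We close with a model in which $\Sigma$ is explicit. Let $A=-d^2/dx^2$ on $(0,1)$ with Dirichlet conditions, and let $\cD=\{u\in\Dom(A):u'(0)=0\}$. This is a form core of defect one which contains no eigenfunction. Here $g_0=\sqrt3\,(1-x)$ and $m(\kappa^2)=3(1-\kappa\cot\kappa)$, so
\[
\Sigma=\{\kappa^2:\ \sin2\kappa=2\kappa,\ \kappa\ne0\}.
\]
Its first two points in $\C_+$ are $\zeta_1\approx12.14+10.38i$ and $\zeta_2\approx45.49+23.30i$. They give $X(\zeta_1)\approx12.14$ and $X(\zeta_1,\zeta_2)\approx(11.22,\,46.41)$. By Theorem~\ref{t5}, as further points are included, the $i$th entry decreases to $i^2\pi^2$.

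\begin{thebibliography}{99}

\bibitem{bo1} L.~Boulton, Limiting set of second order spectra, \emph{Math. Comp.} 75 (2006).

\bibitem{bo2} L.~Boulton, Non-variational approximation of discrete eigenvalues of self-adjoint operators, \emph{IMA J. Numer. Anal.} 27 (2007).

\bibitem{bh} L.~Boulton, A.~Hobiny, On the convergence of the quadratic method, \emph{IMA J. Numer. Anal.} 36 (2016); arXiv:1307.0313.

\bibitem{bs1} L.~Boulton, M.~Strauss, Stability of quadratic projection methods, \emph{Oper. Matrices} 1 (2007); arXiv:math/0606721.

\bibitem{bs2} L.~Boulton, M.~Strauss, On the convergence of second order spectra and multiplicity, \emph{Proc. R. Soc. A} 467 (2011); arXiv:1005.0774, whose numbering we follow.

\bibitem{da} E.~B.~Davies, Spectral enclosures and complex resonances for general self-adjoint operators, \emph{LMS J. Comput. Math.} 1 (1998).

\bibitem{dm} V.~A.~Derkach, M.~M.~Malamud, Generalized resolvents and the boundary value problems for Hermitian operators with gaps, \emph{J. Funct. Anal.} 95 (1991).

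\bibitem{gr} P.~Grisvard, \emph{Singularities in Boundary Value Problems}, Masson, Paris, 1992.

\bibitem{he} M.~Heins, On a class of conformal metrics, \emph{Nagoya Math. J.} 21 (1962).

\bibitem{iv} O.~Ivrii, Prescribing inner parts of derivatives of inner functions, \emph{J. Anal. Math.} 139 (2019); arXiv:1702.00090.

\bibitem{k} D.~Kraus, Critical sets of bounded analytic functions, zero sets of Bergman spaces and nonpositive curvature, \emph{Proc. London Math. Soc.} 106 (2013).

\bibitem{kr} D.~Kraus, O.~Roth, Critical points of inner functions, nonlinear partial differential equations, and an extension of Liouville's theorem, \emph{J. London Math. Soc.} 77 (2008); arXiv:0708.4001.

\bibitem{ls} M.~Levitin, E.~Shargorodsky, Spectral pollution and second order relative spectra for self-adjoint operators, \emph{IMA J. Numer. Anal.} 24 (2004).

\bibitem{ne} Z.~Nehari, A generalization of Schwarz' lemma, \emph{Duke Math. J.} 14 (1947).

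\bibitem{sw} G.~Semmler, E.~Wegert, Finite Blaschke products with prescribed critical points, Stieltjes polynomials, and moment problems, \emph{Anal. Math. Phys.} 9 (2019); arXiv:1703.01126.

\bibitem{sh1} E.~Shargorodsky, Geometry of higher order relative spectra and projection methods, \emph{J. Operator Theory} 44 (2000).

\bibitem{sh2} E.~Shargorodsky, On the limit behaviour of second order relative spectra of self-adjoint operators, \emph{J. Spectr. Theory} 3 (2013); arXiv:1203.4831.

\bibitem{st} M.~Strauss, The second order spectrum and optimal convergence, \emph{Math. Comp.} 82 (2013); arXiv:1309.0533.

\end{thebibliography}

\end{document}
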